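# Norm convergence of the real-time Trotter formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Trotter product formula for the Schrödinger group $e^{-it(-\Delta/2+V)}$ on $L^2(\mathbb R^d)$ converges in operator norm, that is, with one error bound for all initial states. It does so for every many-body potential whose interactions are bounded, measurable and vanish at infinity. For interactions of regularity $\alpha\in[0,3/2]$ and mild decay, $n$ steps give an error $O(n^{-(1+2\alpha)/4})$. This exponent is optimal, and higher-order splittings cannot improve on $1/n$. Norm convergence fails for every unbounded potential. For uniformly continuous $V$ we find a necessary and sufficient condition, which is arithmetic: $V$ must be bounded, and must not oscillate with a fixed amplitude along arbitrarily long arithmetic progressions. It follows that these potentials form an algebra. For example, identical bumps placed at the squares give norm convergence, and the same bumps placed at the primes do not.

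## 1. Introduction

Error bounds for the simulation of a quantum particle normally deteriorate as its energy grows. Let $T=-\frac12\Delta$ and $H=T+V$. The Trotter formula [20, 17]
$$\big(e^{-itT/n}e^{-itV/n}\big)^n\longrightarrow e^{-itH}\tag{1}$$
underlies Feynman's path integral, the split-step method and many quantum algorithms. It holds in the strong topology, which allows the required number of steps to depend on the initial state. Convergence in *operator norm* would give a single $n$ that works for every state.

In imaginary time, norm convergence holds in great generality [13], because high energies are damped. In real time it can fail; see [11, Section 4] and [7]. Ichinose and Tamura [12] took up the problem of when it holds. They proved it for Dirac and relativistic Schrödinger operators with suitable potentials, where velocities are bounded. For the ordinary Schrödinger operator, $[T,V]$ is unbounded whenever $V$ is nonconstant, and the available estimates involve Sobolev or energy norms of the state [14, 1, 3]. We know of no nonconstant potential for which (1) had been shown to converge in norm. (Fujiwara's norm-convergent time slicing [10] uses classical paths and is a different approximation.) So for which potentials does (1) converge in norm?

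Our approach comes from van Nuland's work on neural networks [18]. There, a ridge function, which is concentrated on a strip, is averaged over rotations. The integrand is nowhere continuous in the supremum norm. Nevertheless its Riemann sums converge uniformly on the whole plane [18, Lemma 3.3]. On an invariant disc the integrand is continuous, and outside that disc each point lies in only a small fraction of the strips.

The same configuration occurs in (1). In the interaction picture the potential becomes $V(Q+sP)$, a quantised ridge function on phase space whose direction changes with the time $s$. The Trotter error is, up to constants and a term of order $1/n$, the error of a Riemann sum over $s$. Free evolution takes the place of rotation, and a ball in momentum space takes the place of the disc. The count of strips says that a fast particle is inside the potential during only a small fraction of the steps.

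Related ideas appear elsewhere. Buchholz and Grundling [4] observed that time averages of decaying potentials are compact. Buchholz and van Nuland [5] approximated compact operators by Riemann sums of resolvents, after passing to unspecified convex combinations by Mazur's lemma. For (1) we need the Riemann sums themselves. A link between Trotter products and scalar Riemann sums was used for the shift semigroup in [16].

### 1.1. Many-body potentials

The Riemann sum error is linear in $V$. Many-body potentials therefore reduce to a single interaction, without any analysis of clusters or bound states. We obtain norm convergence even for square wells, and the optimal rate $1/n$ for smooth interactions such as $(1+|x|^2)^{-1/2}$.

### 1.2. General potentials

Without decay, a particle whose velocity is tuned to the time step may meet a peak of the potential at every step and miss the valleys in between. We prove that for bounded uniformly continuous potentials this is the only obstruction. The proof uses Szemerédi's theorem. Unbounded potentials are excluded by a separate argument.

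For bounded potentials that are neither uniformly continuous nor of the many-body types above, we obtain an equivalent linear condition (Lemma 3.2), but no geometric one.

## 2. Notation and summary of main results

We write $Q$ and $P=-i\nabla$ for position and momentum, $T=\frac12P^2$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Functions are identified with multiplication operators. A *potential* is a measurable function $V:\mathbb R^d\to\mathbb R$, and we put
$$F_h:=e^{-ihT}e^{-ihV}.$$
Let $\mathcal T(\mathbb R^d)$ be the set of potentials for which there is a self-adjoint operator $H$ with
$$\lim_{n\to\infty}\ \sup_{0\le t\le\tau}\big\|F_{t/n}^n-e^{-itH}\big\|=0\qquad\text{for every }\tau>0.\tag{2}$$
If $V$ is bounded, Trotter's theorem forces $H=T+V$. In that case $H$ always denotes this operator, and $M:=\|V\|_\infty$.

A *many-body potential* is a finite sum
$$V=\sum_{j=1}^J g_j\circ L_j,\tag{3}$$
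where $L_j$ is the orthogonal projection onto a nonzero subspace $X_j\subseteq\mathbb R^d$, and $g_j:X_j\to\mathbb R$ is bounded and measurable. After the masses are scaled out, this covers particles in external fields with pair interactions.

**Theorem 2.1.** *If every $g_j$ in (3) vanishes at infinity, then $V\in\mathcal T(\mathbb R^d)$.*

**Definition 2.2.** A bounded measurable function $g$ is *of class* $\alpha$ if there are $\rho>1$ and $K$ such that, for all $x$ and all $0<|y|\le1$,
$$|g(x+y)-g(x)|+|y|^{-\alpha}\,|g(x+y)-2g(x)+g(x-y)|\le K\langle x\rangle^{-\rho}.$$

Bounded functions of compact support are of class $0$. A bounded $C^2$ function whose first and second derivatives are $O(\langle x\rangle^{-\rho})$ is of class $3/2$.

**Theorem 2.3.** *Let $0\le\alpha\le3/2$ and $\gamma=(1+2\alpha)/4$.*

1. *If every $g_j$ in (3) is of class $\alpha$, there is a $C$ such that*
$$\big\|F_{t/n}^n-e^{-itH}\big\|\le C(1+t)(t/n)^{\gamma}\qquad(n\ge t>0).$$
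2. *For every $d$ and every $\gamma'>\gamma$, there is a potential of class $\alpha$ on $\mathbb R^d$ for which no such bound holds with exponent $\gamma'$.*
3. *Let every $g_j$ be continuous and vanish at infinity. Let*
$$\Phi=e^{-ia_nT}e^{-ic_nV}\cdots e^{-ia_1T}e^{-ic_1V}e^{-ia_0T},$$
*with real coefficients satisfying $\sum a_k=\sum c_k=t>0$. If $tM\le\pi n$, then*
$$\|\Phi-e^{-itH}\|\ge2\sin(tM/2n).$$

For $N$ identical particles with a fixed external field and pair interaction, the proof gives $C=O(N^4)$. The upper bounds also hold for the Strang splitting, whose $n$-th power is $e^{-ihV/2}F_h^ne^{ihV/2}$.

**Definition 2.4.** An *$\epsilon$-grating of length $m$* for $V$ is a triple $(x,v,\theta)\in\mathbb R^d\times\mathbb R^d\times[0,1]$ such that
$$V(x+kv)-V(x+(k+\theta)v)\ge\epsilon\qquad(k=0,\dots,m-1).$$
We call $V$ *grating-free* if, for each $\epsilon>0$, its $\epsilon$-gratings have bounded length.

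**Theorem 2.5.**

1. *$\mathcal T(\mathbb R^d)$ is a closed real linear subspace of $L^\infty(\mathbb R^d)$.*
2. *A uniformly continuous potential belongs to $\mathcal T(\mathbb R^d)$ if and only if it is bounded and grating-free.*

**Corollary 2.6.** *The uniformly continuous elements of $\mathcal T(\mathbb R^d)$ form a closed unital algebra under pointwise operations. It contains every feedforward neural network, of any depth, whose activation function is continuous with finite limits at $\pm\infty$.*

For $f\in L^\infty(\mathbb R^d)$ we write $f_t:=e^{itT}fe^{-itT}=f(Q+tP)$. Galilean boosts act by
$$e^{-ib\cdot Q}f_te^{ib\cdot Q}=\big(f(\cdot+tb)\big)_t\qquad(b\in\mathbb R^d).\tag{4}$$
We use the following standard facts about the Wigner function $W_\psi(x,p)$ of a Schwartz function $\psi$; see [9].

- **(W1)** $\langle\psi,f_t\psi\rangle=\int f(x+tp)W_\psi(x,p)\,dx\,dp$.
- **(W2)** (Calderón–Vaillancourt) There are $C_d,N_d$ such that $|\int aW_\psi|\le C_d\max_{|\beta|\le N_d}\|\partial^\beta a\|_\infty\|\psi\|^2$ for all $a\in C_b^\infty(\mathbb R^{2d})$.
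- **(W3)** $W_\psi(x,p)=0$ unless $p$ lies in the convex hull of $\operatorname{supp}\hat\psi$.
- **(W4)** Every translate of $G(z)=\pi^{-d}e^{-|z|^2}$, $z\in\mathbb R^{2d}$, is the Wigner function of a unit vector.

Integrals and derivatives of operators are taken in the strong sense.

## 3. Potentials vanishing at infinity

In this section we prove Theorem 2.1. We first pass from products to sums, and then treat fast and slow particles separately.

For $0<h\le1$, a potential $V$ and a self-adjoint $H$, put
$$E_h:=\max_{0\le m\le1/h}\|F_h^m-e^{-imhH}\|.$$

**Lemma 3.1.** *For all $m$ we have $\|F_h^m-e^{-imhH}\|\le(1+2mh)E_h$. Moreover, (2) holds if and only if $E_h\to0$ as $h\to0$.*

*Proof.* Split the $m$ steps into at most $1+2mh$ blocks of length at most $1/h$. By unitarity the errors add. This proves the inequality and the "if" statement.

Conversely, suppose the error in (2) is at most $\epsilon$ for $t\le1$ and $n\ge n_0$. Let $h\le1/(2n_0)$. The error of $F_h^m$ is then at most $\epsilon$ for $n_0\le m\le1/h$. For $m<n_0$ it is at most $2\epsilon$, since $F_h^m=F_h^{n_0+m}F_h^{-n_0}$. ∎

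For $f\in L^\infty(\mathbb R^d)$, define the Riemann sum errors
$$D_{h,m}(f):=h\sum_{k=0}^{m-1}f_{kh}-\int_0^{mh}f_s\,ds,\qquad R_h(f):=\max_{0\le m\le1/h}\|D_{h,m}(f)\|.$$
Then $R_h$ is a seminorm, and
$$R_h(f)\le2\|f\|_\infty.\tag{5}$$
The next lemma uses the integration by parts of [6], in both directions.

**Lemma 3.2.** *For every bounded potential $V$,*
$$E_h\le(1+2M)\big(R_h(V)+2Mh\big),\qquad R_h(V)\le e^{2M}(E_h+2Mh).$$
*Hence $V\in\mathcal T(\mathbb R^d)$ if and only if $R_h(V)\to0$.*

*Proof.* Let $U(t)=e^{itT}e^{-itH}$, so that $U'=-iV_tU$. Put $\tilde V_t=V_{h\lfloor t/h\rfloor}$, and let $\tilde U$ be the continuous solution of $\tilde U'=-i\tilde V_t\tilde U$ with $\tilde U(0)=1$. Then
$$\tilde U(mh)=e^{-ihV_{(m-1)h}}\cdots e^{-ihV_0}=e^{imhT}F_h^m.$$
Let $S(t)=\int_0^t(\tilde V_s-V_s)\,ds$, so that $S(mh)=D_{h,m}(V)$. Since $(\tilde U^*U)'=i\tilde U^*S'U$, integration by parts gives
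$$\tilde U(t)^*U(t)-1=i\tilde U(t)^*S(t)U(t)+\int_0^t\tilde U(s)^*\big(\tilde V_sS(s)-S(s)V_s\big)U(s)\,ds.$$
Therefore
$$\Big|\,\|U(t)-\tilde U(t)\|-\|S(t)\|\,\Big|\le2M\int_0^t\|S(s)\|\,ds.$$
Both $\|U-\tilde U\|$ and $\|S\|$ are $2M$-Lipschitz. On $[0,1]$ they are thus bounded by $E_h+2Mh$ and $R_h(V)+2Mh$ respectively. The first inequality follows directly, and the second follows from Gronwall's lemma. ∎

Fix $\rho>1$ and put $w(x)=\langle x\rangle^{-\rho}$. In the rest of this section, constants $C$ depend only on $d$ and $\rho$. Let $\nu_h$ be the sum of Lebesgue measure on $[0,1]$ and $h\sum_{0\le k<1/h}\delta_{kh}$. Define a seminorm by
$$\|\psi\|_h^2:=\int\langle\psi,w_s\psi\rangle\,d\nu_h(s)\le3\|\psi\|^2.$$
If $|g|\le Kw$ and $m\le1/h$, the Cauchy–Schwarz inequality gives
$$|\langle\phi,D_{h,m}(g)\psi\rangle|\le K\|\phi\|_h\|\psi\|_h.\tag{6}$$

The following lemma is the operator version of the count of strips in [18]. For the Lebesgue part of $\nu_h$ it is the classical local smoothing estimate [8]. What matters here is that sampling costs only an extra term $h$, with no upper cutoff on the momentum.

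**Lemma 3.3.** *If $\lambda\ge1$ and $\hat\psi$ is supported in $\{|p|\ge\lambda\}$, then*
$$\|\psi\|_h^2\le C(h+\lambda^{-1})\|\psi\|^2.$$

*Proof.* We can split $\psi$ into $2d$ orthogonal pieces, each with Fourier support in a half-space $\pm p_j\ge\lambda/\sqrt d$. By symmetry and density, we may assume that $\psi$ is Schwartz and that $\hat\psi$ is supported in $p_1\ge\lambda/\sqrt d$.

By (W1), $\|\psi\|_h^2=\int aW_\psi$, where
$$a(x,p)=\int w(x+sp)\,d\nu_h(s).$$
This is a weighted count of the strips that contain $(x,p)$. For $p\ne0$, the function $s\mapsto w(x+sp)$ is unimodal, is at most $1$, and has integral at most $C/|p|$ over $\mathbb R$. Comparing the sum with the integral on either side of its maximum, we obtain
$$a(x,p)\le C(h+|p|^{-1}).$$
Since $|\partial^\beta w|\le C_\beta w$ and $0\le s\le1$, we also have $|\partial^\beta a|\le C_\beta a$.

Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. By (W3), we may replace $a$ by $a(x,p)\,\vartheta(\sqrt d\,p_1/\lambda)$ without changing $\int aW_\psi$. Every derivative of this function is bounded by $C_\beta(h+\lambda^{-1})$. Now apply (W2). ∎

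For slow particles we use a form of the Euler–Maclaurin formula.

**Lemma 3.4.** *Let $u:\mathbb R\to\mathbb C$ be smooth, with $\|u^{(j)}\|_\infty\le K(\pi/h)^j$ for all $j\ge0$. Then, for all $m$,*
$$\Big|h\sum_{k=0}^{m-1}u(kh)-\int_0^{mh}u(s)\,ds\Big|\le CKh.$$

*Proof.* Such functions form a Banach space, normed by the least admissible $K$. On it, $\delta=h\frac{d}{ds}$ has norm at most $\pi$, and $e^{s\delta}$ is translation by $sh$. The function $B(z)=(e^z-1)^{-1}-z^{-1}$ is holomorphic for $|z|<2\pi$, and
$$\sum_{k=0}^{m-1}e^{kz}-\int_0^me^{sz}\,ds=(e^{mz}-1)B(z).$$
Substitute $z=\delta$ and put $y=B(\delta)u$, so that $\|y\|_\infty\le CK$. The quadrature error then equals $h\,(y(mh)-y(0))$. ∎

**Proposition 3.5.** *If $g$ is measurable and $|g|\le Kw$, then $R_h(g)\le CKh^{1/4}$.*

*Proof.* Let $\Pi$ be the projection onto momenta $|p|\le h^{-1/2}$, and let $\Pi^\perp=1-\Pi$. For unit vectors $\phi,\psi$ and $D=D_{h,m}(g)$, write
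$$\langle\phi,D\psi\rangle=\langle\Pi\phi,D\Pi\psi\rangle+\langle\Pi\phi,D\Pi^\perp\psi\rangle+\langle\Pi^\perp\phi,D\psi\rangle.$$
By (6) and Lemma 3.3 with $\lambda=h^{-1/2}$, the last two terms are at most $CKh^{1/4}$ in modulus.

The first term is the quadrature error of $u(s)=\langle e^{-isT}\Pi\phi,\,g\,e^{-isT}\Pi\psi\rangle$. Since $\|T\Pi\|\le1/(2h)$, we have $\|u^{(j)}\|_\infty\le Kh^{-j}$. By Lemma 3.4, this term is at most $CKh$. ∎

*Proof of Theorem 2.1.* With respect to $L^2(\mathbb R^d)=L^2(X_j)\otimes L^2(X_j^\perp)$, we have $(g_j\circ L_j)_t=(g_j)_t\otimes1$. Hence
$$R_h(V)\le\sum_{j=1}^JR_h(g_j),\tag{7}$$
where $R_h(g_j)$ is computed on $L^2(X_j)$. Each $g_j$ is a uniform limit of bounded functions of compact support. Proposition 3.5 and (5) therefore give $R_h(g_j)\to0$, and Lemma 3.2 completes the proof. ∎

## 4. Rates of convergence

A smooth potential cannot turn a fast particle into a slow one in a single step. This lets us apply Lemma 3.3 to both vectors in (6).

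**Lemma 4.1.** *Let $1\le\mu\le(2h)^{-1/2}$. If $|g|\le Kw$ and $\hat g$ is supported in $\{|\xi|\le\mu\}$, then $R_h(g)\le CKh\mu$.*

*Proof.* Put $\lambda=1/(h\mu)$, so that $\lambda\ge2\mu$. It suffices to bound $\langle\phi,D_{h,m}(g)\psi\rangle$ for unit vectors in the following two cases.

Suppose first that $\hat\psi$ is supported in $|p|\ge\lambda$. Then each $g_s\psi$ has Fourier support in $|p|\ge\lambda/2$, so we may project $\phi$ onto those momenta. By (6) and Lemma 3.3, the matrix element is at most $CK(h+\lambda^{-1})\le 2CKh\mu$.

Suppose next that $\hat\psi$ is supported in $|p|\le\lambda$, and let $u(s)=\langle\phi,g_s\psi\rangle$. If $\hat g\in L^1$, then
$$u(s)=(2\pi)^{-d/2}\iint\overline{\hat\phi(p+\xi)}\,\hat g(\xi)\hat\psi(p)\,e^{is(p\cdot\xi+|\xi|^2/2)}\,d\xi\,dp.$$
Here $|p\cdot\xi+|\xi|^2/2|\le\lambda\mu+\mu^2/2\le5/(4h)$, so $\hat u$ is supported in $[-\pi/h,\pi/h]$.

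For general $g$ the same conclusion follows by applying this to $g(x)\zeta(\epsilon x)$ and letting $\epsilon\to0$, where $\zeta$ is Schwartz, $\zeta(0)=1$ and $\hat\zeta$ has compact support. Bernstein's inequality now gives $\|u^{(j)}\|_\infty\le K(\pi/h)^j$, and Lemma 3.4 applies. ∎

*Proof of Theorem 2.3(1).* By (7) and Lemmas 3.1 and 3.2, it suffices to prove $R_h(g)\le Ch^\gamma$ for one function $g$ of class $\alpha$ and for $h\le\frac12$. Constants may now depend on $g$.

Telescoping and the inequality $w(x+y)\le C\langle y\rangle^\rho w(x)$ extend the bound of Definition 2.2 to all $y\neq0$, at the cost of a factor $C\langle y\rangle^{1+\rho}$. Choose a real even Schwartz function $\eta$ with $\int\eta=1$ and with $\hat\eta$ supported in the unit ball. Put $g^{\mu}=g*\mu^d\eta(\mu\,\cdot)$. The bound on second differences gives
$$|g^\mu-g|\le C\mu^{-\alpha}w\qquad(\mu\ge1).$$
The bound on first differences gives $|\partial^\beta g^1|\le C_\beta w$ for all $\beta\ne0$.

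Let $\Lambda$ be the largest power of two not exceeding $(2h)^{-1/2}$, and write
$$g=g^1+\sum_{\mu=2,4,\dots,\Lambda}(g^\mu-g^{\mu/2})+(g-g^\Lambda).$$

By (W1), $D_{h,m}(g^1)$ has the symbol
$$h\sum_{k<m}g^1(x+khp)-\int_0^{mh}g^1(x+sp)\,ds.$$
Each derivative of this symbol is the quadrature error of a function $s\mapsto s^j(\partial^\beta g^1)(x+sp)$. The total variation of that function on $[0,1]$ is at most $C+C|p|\int_{\mathbb R} w(x+sp)\,ds$ for $p\ne0$, which is bounded uniformly in $(x,p)$. A quadrature error is at most $h$ times the total variation, so (W2) gives $R_h(g^1)\le Ch$.

We apply Lemma 4.1 to the middle terms and Proposition 3.5 to the last one. This yields
$$R_h(g)\le Ch+Ch\sum_\mu\mu^{1-\alpha}+C\Lambda^{-\alpha}h^{1/4}.$$
Finally, $\mu^{1-\alpha}\le\Lambda^{3/2-\alpha}\mu^{-1/2}$, and $\Lambda$ is comparable to $h^{-1/2}$. All three terms are therefore $O(h^{(1+2\alpha)/4})$. ∎

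### 4.1. Optimality

*Proof of Theorem 2.3(3).* Put $t_k=a_0+\dots+a_{k-1}$. Then
$$e^{itT}\Phi=e^{-ic_nV_{t_n}}\cdots e^{-ic_1V_{t_1}}.$$
There is a time $\tau$ for which $c:=\sum_{k:\,t_k=\tau}c_k\ge t/n$. Choose $b\in\mathbb R^d$ with $L_jb\ne0$ for all $j$, and put $Z_r=e^{i\tau T}e^{irb\cdot Q}e^{-i\tau T}$. By (4),
$$Z_r^*V_sZ_r=\big(V(\cdot+r(s-\tau)b)\big)_s.$$
This equals $V_\tau$ for $s=\tau$. For every other $s$ it tends strongly to $0$ as $r\to\infty$. Hence $Z_r^*e^{itT}\Phi Z_r\to e^{-icV_\tau}$ strongly.

On the other hand, $U(t)=e^{itT}e^{-itH}$ satisfies $U(t)^*-1=i\int_0^tU(s)^*V_s\,ds$. Therefore
$$\|(Z_r^*U(t)Z_r-1)\psi\|\le\int_0^t\|Z_r^*V_sZ_r\psi\|\,ds\to0.$$
The norm is lower semicontinuous under strong limits, so
$$\|\Phi-e^{-itH}\|\ge\|e^{-icV}-1\|_\infty.$$
The continuous function $|V|$ takes every value in $(0,M)$, and $c\ge t/n$. The right-hand side is thus at least $2\sin(tM/2n)$. ∎

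*Proof of Theorem 2.3(2).* For $\alpha=3/2$, apply part 3 to a Gaussian potential. Otherwise we may assume that $\gamma<\gamma'\le1$.

Suppose the improved bound holds for all potentials of class $\alpha$. Those with $\rho=2$ form a Banach space, normed by $\|g\|_{(\alpha)}=\sup|g|+K$ with the least admissible $K$. By Lemma 3.2 and the uniform boundedness principle,
$$R_h(g)\le Ch^{\gamma'}\|g\|_{(\alpha)}.\tag{8}$$
Taking real and imaginary parts extends (8) to complex $g$.

Let $\chi(x)=\psi(x)=e^{-|x|^2}$, write $x=(x_1,x')$, and for large $\mu$ put
$$g(x)=e^{i\mu x_1}\chi(x),\qquad\phi(x)=e^{i\mu x_1}\chi(x_1/\mu,x'),\qquad h=4\pi/\mu^2.$$
Then $\|g\|_{(\alpha)}\le C\mu^\alpha$ and $\|\phi\|=C\mu^{1/2}$. From $e^{-i\mu Q_1}Te^{i\mu Q_1}=T+\mu P_1+\mu^2/2$ we obtain
$$\langle\phi,g_s\psi\rangle=e^{2\pi is/h}A(s),\qquad A(s)=\int\chi(x_1/\mu-s,x')\,(\chi_s\psi)(x)\,dx.$$
The map $s\mapsto\chi_s\psi$ is $C^1$ into Schwartz space. Hence $A$ and $A'$ are bounded on $[0,1]$, uniformly in $\mu$. Also $A(0)\ge\int\chi^3>0$.

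It follows that $\operatorname{Re}A\ge c>0$ on an interval $[0,\tau]\subseteq[0,1]$, with $c$ and $\tau$ independent of $\mu$. Choose $m$ with $\tau/2\le mh\le\tau$. The Riemann sum $h\sum_{k<m}A(kh)$ has real part at least $c\tau/2$. The integral $\int_0^{mh}e^{2\pi is/h}A(s)\,ds$ is $O(h)$, by integration by parts. Thus $R_h(g)\ge c'\mu^{-1/2}$ for large $\mu$.

Now (8) gives $\mu^{-1/2}\le C\mu^{\alpha-2\gamma'}$ for all large $\mu$, contradicting $\gamma'>\gamma$. ∎

## 5. Uniformly continuous potentials

We now drop all decay assumptions. For bounded continuous $V$, define the classical Riemann sum error
$$r_n(V):=\sup_{x,v\in\mathbb R^d}\Big|\frac1n\sum_{k=0}^{n-1}V(x+kv)-\frac1n\int_0^nV(x+sv)\,ds\Big|.$$
The condition $r_n(V)\to0$ is a noncompact uniform approximation statement of the kind studied in [18]. The next proposition shows that it is equivalent to norm convergence in (1). Its proof follows the principle behind Werner's correspondence between functions and operators [21].

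**Proposition 5.1.** *A bounded uniformly continuous potential $V$ belongs to $\mathcal T(\mathbb R^d)$ if and only if $r_n(V)\to0$.*

*Proof.* By (W1), the self-adjoint operator $D_{h,m}(V)$ has the symbol
$$a_{h,m}(x,p)=h\sum_{k<m}V(x+khp)-\int_0^{mh}V(x+sp)\,ds.$$
Substituting $v=hp$ shows that $\|a_{h,m}\|_\infty=mh\,r_m(V)$.

Suppose $r_n(V)\to0$. Let $V^\delta$ be the convolution of $V$ with a smooth probability density supported in $\{|y|\le\delta\}$, and let $a^\delta_{h,m}$ be the corresponding symbols. Since $r_m(V^\delta)\le r_m(V)\le2M$, we have
$$\max_{m\le1/h}\|a^\delta_{h,m}\|_\infty\to0\qquad(h\to0).$$
For fixed $\delta$, each derivative of $a_{h,m}^\delta$ is bounded uniformly in $h$ and $m\le1/h$. By repeated use of Landau's inequality $\|\partial_ja\|_\infty^2\le4\|a\|_\infty\|\partial_j^2a\|_\infty$, each derivative also tends to zero uniformly. Hence $R_h(V^\delta)\to0$ by (W2). As $V^\delta\to V$ uniformly, (5) gives $R_h(V)\to0$, and Lemma 3.2 applies.

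Conversely, let $V\in\mathcal T(\mathbb R^d)$ and write $a_n=a_{1/n,n}$. By (W4) and Lemma 3.2,
$$\|a_n*G\|_\infty\le R_{1/n}(V)\to0.$$
The functions $a_n$ are uniformly bounded and uniformly equicontinuous. Suppose that $|a_n(z_n)|\ge\epsilon>0$ along a subsequence. By the Arzelà–Ascoli theorem, a further subsequence of $a_n(\cdot+z_n)$ converges locally uniformly to a bounded continuous function $a$ with $a(0)\ne0$. By dominated convergence, $a*G=0$. Since $\hat G$ has no zeros, $a=0$, which is a contradiction. Hence $r_n(V)=\|a_n\|_\infty\to0$. ∎

A small value of $r_n(V)$ could in principle be due to cancellation. To show that cancellation is never needed, define
$$s_n(V):=\sup_{x,v\in\mathbb R^d,\ \theta\in[0,1]}\ \frac1n\sum_{k=0}^{n-1}\big|V(x+kv)-V(x+(k+\theta)v)\big|.$$
We use Szemerédi's theorem [19]: given $\delta>0$ and $m$, for all sufficiently large $n$, every subset of $\{0,\dots,n-1\}$ with at least $\delta n$ elements contains an arithmetic progression of $m$ distinct terms.

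**Proposition 5.2.** *For a bounded continuous potential $V$, the following are equivalent:*

- *(a) $r_n(V)\to0$;*
- *(b) $V$ is grating-free;*
- *(c) $s_n(V)\to0$.*

*Proof.* (a)⇒(b). Let $(x,v,\theta)$ be an $\epsilon$-grating of length $m$. The averages of $V$ over the two progressions starting at $x$ and at $x+\theta v$ differ by at least $\epsilon$. The corresponding integral averages differ by at most $2M/m$. Hence $\epsilon\le2r_m(V)+2M/m$, which bounds $m$.

(b)⇒(c). Suppose that $s_n(V)>2\epsilon$ for infinitely many $n$. For such $n$, choose $(x,v,\theta)$ so that the numbers
$$d_k=V(x+kv)-V(x+(k+\theta)v)\qquad(0\le k<n)$$
have mean absolute value greater than $2\epsilon$. Since $|d_k|\le2M$, at least $\epsilon n/(2M)$ of them satisfy $|d_k|\ge\epsilon$. At least half of these have the same sign.

Given $m$, for large $n$ the indices of those terms contain a progression $k_0,k_0+q,\dots,k_0+(m-1)q$ with $q\ge1$. Then $(x+k_0v,\,qv,\,\theta/q)$ is an $\epsilon$-grating of length $m$ for $V$ or for $-V$. A grating $(y,u,\sigma)$ of length $m$ for $-V$ gives the grating $(y+(m-1+\sigma)u,\,-u,\,\sigma)$ for $V$. Thus $V$ is not grating-free.

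(c)⇒(a). We have
$$\int_0^nV(x+sv)\,ds=\int_0^1\sum_{k<n}V(x+(k+\theta)v)\,d\theta,$$
so $r_n(V)\le s_n(V)$. ∎

For bounded potentials, Theorem 2.5(2) follows from Propositions 5.1 and 5.2. By Lemma 3.2 and (5), the bounded elements of $\mathcal T(\mathbb R^d)$ form a closed linear subspace of $L^\infty$. Theorem 6.2 below shows that there are no other elements, and so completes the proof of Theorem 2.5.

*Proof of Corollary 2.6.* Closure under products follows from criterion (c) and the inequality
$$s_n(V_1V_2)\le\|V_1\|_\infty s_n(V_2)+\|V_2\|_\infty s_n(V_1),$$
where $V_1,V_2$ now denote two potentials.

An activation function as in the statement is a linear combination of $1$, $\tanh$ and an element of $C_0(\mathbb R)$. The function $x\mapsto\tanh(a\cdot x+b)$ is monotone on every line, so it has $s_n\le2/n$. The $C_0$ part is covered by Theorem 2.1. The algebra therefore contains all networks with one hidden layer. By the Weierstrass theorem it is closed under composition with continuous functions, so it contains all deeper networks as well. ∎

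### 5.1. Crystals, squares and primes

**Corollary 5.3.** *No nonconstant Bohr almost periodic potential belongs to $\mathcal T(\mathbb R^d)$. Neither does any measurable potential that is periodic under a full lattice and not almost everywhere constant.*

*Proof.* Let $V$ be almost periodic, with $V(x)-V(x+u)=2\epsilon>0$. Its translates are precompact in the supremum norm. For every $m$ there is therefore an integer $q\ge1$ with $\|V(\cdot+qu)-V\|_\infty\le\epsilon/(2m)$. Then $(x,qu,1/q)$ is an $\epsilon$-grating of length $m$.

Translations commute with $T$, so $R_h(V*\eta)\le\|\eta\|_1R_h(V)$ for bounded $V$. Thus $\mathcal T(\mathbb R^d)$ is closed under mollification, and the second claim follows from the first. ∎

**Corollary 5.4.** *Let $g\ge0$ be a nonzero continuous function supported in $(-\frac14,\frac14)$, and let $A\subseteq\mathbb Z$. The potential $V=\sum_{j\in A}g(\cdot-j)$ belongs to $\mathcal T(\mathbb R)$ if and only if the arithmetic progressions in $A$ have bounded length.*

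*Proof.* Let $g$ attain its maximum at $x_0$. If $A$ contains $j+kq$ for $0\le k<m$, where $q\ge1$, then $(j+x_0,\,q,\,1/(2q))$ is a $g(x_0)$-grating of length $m$.

Conversely, let $(x,v,\theta)$ be an $\epsilon$-grating of length $m$. Each $V(x+kv)$ is positive, so $|x+kv-j_k|<\frac14$ for some $j_k\in A$. The integers $j_{k+1}-2j_k+j_{k-1}$ have modulus less than $1$, so $(j_k)$ is an arithmetic progression.

If this progression is constant, then $(m-1)|v|<\frac12$. Uniform continuity bounds $|v|$ from below in terms of $\epsilon$, so this is impossible for large $m$. ∎

By the classical theorem of Fermat and Euler, no four distinct squares are in arithmetic progression. By the Green–Tao theorem [15], the primes contain progressions of every length. So (1) converges in norm when $A$ is the set of squares, and not when $A$ is the set of primes.

## 6. Unbounded potentials do not give norm convergence

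It remains to exclude unbounded potentials. No assumption on the domain of $T+V$ is needed. The argument uses the fact that $t\mapsto f_t$ is nowhere norm continuous unless $f$ is constant.

**Lemma 6.1.** *Let $f\in L^\infty(\mathbb R^d)$ be complex valued and let $t\ne0$. Then $|f(x)-f(y)|\le2\|f_t-f\|$ for almost all $(x,y)$.*

*Proof.* Conjugate $f_t-f$ by $e^{ia\cdot Q/t}$. By (4),
$$\|(f(\cdot+a))_t-f\|=\|f_t-f\|.$$
The triangle inequality gives $\|f(\cdot+a)-f\|_\infty\le2\|f_t-f\|$ for every $a\in\mathbb R^d$. The claim follows from Fubini's theorem. ∎

**Theorem 6.2.** *Every $V\in\mathcal T(\mathbb R^d)$ is essentially bounded.*

*Proof.* By Lemma 3.1 there is an $h_0>0$ such that $\|F_h-e^{-ihH}\|\le\frac16$ for $0\le h\le2h_0$. For $s,t\in[0,h_0]$, the group law then gives $\|F_{s+t}-F_sF_t\|\le\frac12$. With $f=e^{-isV}$ we have
$$F_{s+t}-F_sF_t=e^{-isT}\big(e^{-itT}f-fe^{-itT}\big)e^{-itV},$$
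so $\|f_t-f\|\le\frac12$.

Take $t=h_0$. By Lemma 6.1, for almost all $(x,y)$,
$$\big|e^{-is(V(x)-V(y))}-1\big|\le1$$
for all rational $s\in[0,h_0]$, and hence for all $s\in[0,h_0]$. This forces $|V(x)-V(y)|<\pi/h_0$ for almost all $(x,y)$. ∎

In particular, norm convergence fails for the Coulomb potential. By Theorem 2.1, it holds as soon as the singularity is cut off at any finite height.

## 7. Open questions

Some bounded potentials that oscillate increasingly fast at infinity are not decided by our geometric criteria. A test case is $V(x)=\cos(x^2)$. The sums in Lemma 3.2 are then averages of metaplectic operators, so the question resembles a spectral gap problem for subgroups of $SL_2(\mathbb R)$. We also do not know whether all of $\mathcal T(\mathbb R^d)$ is an algebra.

Corollary 5.4 gives no rate. For the squares, it would be interesting to relate the Trotter error to the largest number of squares among $n$ terms of an arithmetic progression.

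Finally, the bound in Theorem 2.3 grows with $t$. Convergence of splitting methods uniformly in time is the subject of [2]. For which potentials is the convergence uniform in the time and in the initial state simultaneously?
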